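# Fitting Image Sources to a Noisy Room Response: the Sharp Probability that No Best Fit Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies whether the least squares problem used to locate the image sources of a room has a solution. Existence can fail because a spike may collapse onto a microphone. Deleforge, Foy, Privat and Sprunck gave a sufficient condition for existence, but for the ideal low-pass filter it covers only the zero signal once the recording exceeds the travel time across the array by four samples. We consider a fixed finite family of sources, recorded with $N$ samples per microphone in white Gaussian noise of arbitrary level. For every $\theta<1$, we prove that, with probability tending to one, the problem has a solution for all numbers of spikes between the true number and $N^\theta$. For a spherical array of $M$ microphones, the probability of failure is $N^{-\min\{3-\theta,\,M(1-\theta)\}+o(1)}$. We also give a deterministic criterion, valid for general filters, that contains the earlier one.

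## 1 Introduction

### 1.1 From room responses to a singular least squares problem

In the image source model [2], the impulse response of a cuboid room is a superposition of spherical waves emitted by mirror images of the source. The room can be reconstructed from the positions of these images [4]. It is therefore natural to fit $K$ point sources, or *spikes*, to the filtered and sampled microphone signals by least squares.

The fit need not exist. The Green kernel blows up at each microphone, so a spike can approach a microphone with vanishing amplitude and leave a nonzero trace in the limit. We ask how often this happens for noisy measurements of actual sources.

### 1.2 State of the art

Echoes were used to recover room shapes in [5], and gridless recovery of image sources was introduced in [3]. The existence question was raised by Deleforge, Foy, Privat and Sprunck [1]. They exhibited data without a minimizer and proved existence when the correlation of each signal with the filter is sufficiently negative [1, Theorem 5]. They describe this answer as partial, and go on to exclude a ball around each microphone. We know of no later existence result for the original problem.

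The theory of off-the-grid estimation provides support stability [6] and error bounds in Gaussian noise [7], but for smooth dictionaries and penalized criteria. The existence condition in [8] also assumes a continuous forward map. In time-of-arrival localization, a different model, Pauley and Manton [9] showed that the maximum likelihood estimator fails to exist with positive probability.

Several of our tools are borrowed. The description of limits of minimizing sequences comes from [1]. Squared annihilating polynomials and local mass bounds are standard for positive measures [10, 11]. Union bounds over linear models are used as in [12]. Upgrading a weak second moment estimate by concentration is an idea of Frieze [13].

### 1.3 Main contributions and organization of the article

Section 2 sets up the problem and its compactification. Section 3.1 states two results:

- Theorem 1 is a deterministic criterion that contains [1, Theorem 5].
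- Theorem 2, the main result, proves existence for noisy physical data, uniformly in the noise level, and bounds the probability of failure from both sides. The two exponents agree for all spherical arrays, including the one used in [1].

The proofs occupy Sections 3.2 to 3.4.

## 2 Modeling of the inverse problem

### 2.1 The finite dimensional problem

Let $p_1,\dots,p_M\in\mathbb R^3$ be distinct microphone positions, and let $D$ be the diameter of this set. Each microphone records $N$ samples at frequency $f_s$, over the duration $T_{\max}=(N-1)/f_s$. With $c$ the speed of sound, we assume $d_{\max}:=cT_{\max}>D$ and set

$$d_m(r)=|r-p_m|,\qquad X=\bigcap_m\overline B(p_m,d_{\max}),\qquad \mathscr C=X\setminus\{p_1,\dots,p_M\}.$$

The filter $\kappa$ is continuous, vanishes at infinity and satisfies $\kappa(0)>0$. The ideal low-pass filter is $\kappa^{\rm lp}(t)=\sin(\pi f_st)/(\pi f_st)$. A unit source at $r\in\mathscr C$ produces the vector $\gamma(r)\in\mathbb R^{MN}$ given by

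$$\gamma_{m,n}(r)=\frac{\kappa(n/f_s-d_m(r)/c)}{4\pi d_m(r)},\qquad 1\le m\le M,\quad 0\le n\le N-1.$$

Write $\Gamma^K(a,r)=\sum_{k=1}^Ka_k\gamma(r_k)$. For data $x\in\mathbb R^{MN}$, the problem of [1] is

$$\delta_K:=\inf_{(a,r)\in\mathbb R_+^K\times\mathscr C^K}\|x-\Gamma^K(a,r)\|.\tag{$\mathscr P^K$}$$

Norms are Euclidean unless indicated, and $\delta_0=\|x\|$. As in [1], $\Gamma^K$ is called *amplitude lower-bounded* if $\|\Gamma^K(a,r)\|\ge C_\Gamma\sum_ka_k$ for some $C_\Gamma>0$ and all admissible $(a,r)$. This holds for $\kappa^{\rm lp}$ by [1, Corollary 1], or by Lemma 2 below.

### 2.2 A compactification

Define

$$w_m(r)=\frac{d_m(r)^{-1}}{\big(\sum_jd_j(r)^{-2}\big)^{1/2}},\qquad u_{m,n}(r)=w_m(r)\,\kappa(n/f_s-d_m(r)/c).$$

These functions extend continuously to $X$, with $\sum_mw_m^2=1$ and $w_m(p_m)=1$. On $\mathscr C$, the *atom* $u(r)$ is a positive multiple of $\gamma(r)$.

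A *relaxed minimizer* is a family of at most $K$ spikes $(b_k,r_k)\in(0,\infty)\times X$ that minimizes $\|x-\sum_kb_ku(r_k)\|$. We write $\hat x=\sum_kb_ku(r_k)$ and $R=x-\hat x$. A spike located at a microphone is called *collapsed*.

**Lemma 1.** *Let $\Gamma^K$ be amplitude lower-bounded. Relaxed minimizers exist and satisfy $\|R\|=\delta_K$ and $\langle R,u(r_k)\rangle=0$ for every $k$. After rescaling amplitudes and discarding zero ones, the solutions of $(\mathscr P^K)$ are exactly the relaxed minimizers without collapsed spikes.*

*Proof.* Consider any sum of at most $K$ spikes, and write its non-collapsed terms as $a_k\gamma(r_k)$. Approximating the collapsed spikes from $\mathscr C$ gives

$$\Big\|\sum_kb_ku(r_k)\Big\|\ge C_\Gamma\sum_{r_k\in\mathscr C}a_k.\tag{1}$$

A vanishing sum therefore contains only collapsed spikes, and hence no spike at all, since $\kappa(0)>0$. By compactness of $X$ and homogeneity, the left side of (1) is at least a positive multiple of $\sum_kb_k$. So minimizers exist. The two infima agree because $\mathscr C$ is dense in $X$, and differentiating in $b_k$ gives the orthogonality. ∎

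## 3 Analysis of Problem $(\mathscr P^K)$

### 3.1 Well-posedness results

**A deterministic criterion.** Set

$$\phi=\inf_{t>0}\sum_{n=0}^{N-1}\frac{\kappa(n/f_s)\kappa(n/f_s-t)}{4\pi ct},\qquad \mu_m=\sum_{n=0}^{N-1}x_{m,n}\kappa(n/f_s),\qquad \kappa_0^2=\sum_{n=0}^{N-1}\kappa(n/f_s)^2,$$

and $\phi_-=\max(-\phi,0)$. Theorem 5 of [1] gives existence when $\mu_m\le-2\phi_-\|x\|/C_\Gamma$ for all $m$. The following statement contains it.

**Theorem 1.** *Let $\Gamma^K$ be amplitude lower-bounded, and put*

$$\hat\mu_m=\mu_m+\frac{\phi_-}{C_\Gamma}\sqrt{\|x\|^2-\delta_K^2}.$$

*Problem $(\mathscr P^K)$ has a solution if, for each $m$, either $\hat\mu_m\le0$ or $\hat\mu_m<\kappa_0\sqrt{\delta_{K-1}^2-\delta_K^2}$.*

**Remark.** For $\kappa^{\rm lp}$, the condition of [1] is very restrictive. Let $h=c/f_s$. Here $\mu_m=x_{m,0}$, and taking $t=3/(2f_s)$ gives $\phi_-\ge1/(9\pi^2h)$. A source on $\partial X$ gives $C_\Gamma\le\sqrt M/(4\pi(d_{\max}-D))$. The condition thus implies

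$$\|x\|\ge\frac{8(d_{\max}-D)}{9\pi h}\,\|x\|,$$

which forces $x=0$ as soon as $d_{\max}-D\ge4h$.

**Noisy physical data.** Fix the array, the duration $T_{\max}$, and $K^*\ge1$ positions $r_1^*,\dots,r_{K^*}^*\in\mathscr C$. No separation or genericity is required of these positions. Take $\kappa=\kappa^{\rm lp}$ and $f_s=(N-1)/T_{\max}$, and let $N\to\infty$. The data are

$$x=x^*+\sigma\xi,\qquad x^*=\sum_{i=1}^{K^*}a_i^*\gamma(r_i^*),$$

where $\xi$ is a standard Gaussian vector. Let $F_K$ be the event that $(\mathscr P^K)$ has no solution.

If no three microphones are collinear, set

$$M_*=\max_{r\in X}\ \big(\max_mw_m(r)\big)^{-2}\in[1,M].$$

Otherwise set $M_*=1$.

**Theorem 2.** *Let $K_N\to\infty$ be integers with $\log K_N/\log N\to\theta\in[0,1)$, and define*

$$\beta_+=\min\{3-\theta,\ M(1-\theta)\},\qquad\beta_-=\min\{3-\theta,\ M_*(1-\theta)\}.$$

*Then, uniformly in $a^*\in\mathbb R_+^{K^*}$ and $\sigma>0$,*

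$$N^{-\beta_+-o(1)}\ \le\ \frac1{K_N}\sum_{K=K^*}^{K_N}\mathbb P(F_K)\ \le\ \mathbb P\Big(\bigcup_{K=K^*}^{K_N}F_K\Big)\ \le\ N^{-\beta_-+o(1)}.\tag{2}$$

Since $\beta_-\ge1-\theta>0$, all these problems are simultaneously solvable with probability tending to one, for every array.

**Corollary 1.**

1. *If the microphones lie on a sphere of radius at most $d_{\max}$, both middle terms of (2) equal $N^{-\min\{3-\theta,\,M(1-\theta)\}+o(1)}$.*
2. *If no three microphones are collinear and $M(1-D/d_{\max})^2(1-\theta)\ge3-\theta$, both equal $K_NN^{-3+o(1)}$.*
3. *For every array, if instead $K_N\ge N^{1-o(1)}$, the union in (2) has probability $N^{-o(1)}$. Polynomial decay therefore stops at $\theta=1$.*

*Proof.* A sphere contains no three collinear points, and all weights are equal at its center, so $M_*=M$. At a point of $\partial X$, all distances $d_m$ lie in $[d_{\max}-D,d_{\max}]$, so $M_*\ge M(1-D/d_{\max})^2$ in the second case. The last claim follows from monotonicity in $K_N$, since $\beta_+\to0$ as $\theta\to1$. ∎

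For the 32-microphone spherical array of [1], the failure probability is thus $K_NN^{-3+o(1)}$ whenever $\theta\le29/31$.

### 3.2 Proof of Theorem 1

Suppose that a relaxed minimizer has a spike $(b,p_m)$. We have $\|u(p_m)\|=\kappa_0$, and $\langle\gamma(r),u(p_m)\rangle\ge\phi$ for $r\in\mathscr C$. Collapsed atoms have nonnegative inner products with each other. Lemma 1 and (1) give

$$\mu_m=\langle\hat x,u(p_m)\rangle\ge b\kappa_0^2-\frac{\phi_-}{C_\Gamma}\|\hat x\|,\qquad\|\hat x\|^2=\|x\|^2-\delta_K^2.$$

Hence $\hat\mu_m\ge b\kappa_0^2>0$. Deleting the spike gives $\delta_{K-1}^2\le\delta_K^2+b^2\kappa_0^2$. Both alternatives in the hypothesis are contradicted, so no spike is collapsed. ∎

### 3.3 Proof of Theorem 2

By fitting noise away from the microphones, each available spike can lower the squared residual by about $2\beta_-\log N$. A collapsed spike survives only if the first few noise samples offer as much. The difficulty is that the tails of the filter are not summable and the true amplitudes are arbitrary. Lemmas 2 and 3 address these two points, and Lemma 4 reduces the problem to a short initial time window.

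**Notation.** By homogeneity, we take $\sigma=1$. Put $\Lambda=\log N$, $h=c/f_s$, and $t_m(r)=d_m(r)/h\in[0,N-1]$. Throughout, $N$ is large. Constants and $o(1)$ terms may depend on the geometry, on $(K_N)$ and on the exponents fixed below, but never on $a^*$ or $K$.

For $y\in\mathbb R^{MN}$, we write $y_m\in\mathbb R^N$ for its $m$-th block. The map $\iota_m$ places a vector of $\mathbb R^N$ in that block, and $e_0,\dots,e_{N-1}$ is the canonical basis of $\mathbb R^N$. Define $s(t)\in\mathbb R^N$ by

$$s_n(t)=\frac{\sin\pi(t-n)}{\pi(t-n)}=(-1)^n\frac{\sin\pi t}{\pi(t-n)}.$$

Then $u(r)_m=w_m(r)s(t_m(r))$. For a measure $\nu$, let $S\nu=\int s\,d\nu$. Bessel's inequality gives $\|s^{(i)}(t)\|\le\pi^i$, so $\|u(r)\|\le1$. Moreover,

$$|s_n(t)|+|s_n'(t)|\le\frac C{1+|t-n|},\qquad\sum_{n=0}^{N-1}\frac1{(1+|t-n|)(1+|t'-n|)}\le\frac{C\Lambda}{1+|t-t'|}.\tag{3}$$

For $z\in\mathbb R^N$, the function $f(t)=\langle z,s(t)\rangle$ satisfies $\|f^{(i)}\|_{L^2(\mathbb R)}\le\pi^i\|z\|$. Let $z_j^\sharp=\max_{[j,j+1]}(|f|+|f'|)$. Since $(z_j^\sharp)^2\le C\int_j^{j+1}(f^2+f'^2+f''^2)$, we have

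$$\sum_j(z_j^\sharp)^2\le C\|z\|^2,\qquad\mathbb E(\xi_{m,j}^\sharp)^2\le C,\tag{4}$$

where $\xi_{m,j}^\sharp=(\xi_m)_j^\sharp$. We use Gaussian concentration [14, Theorem 5.6]: for a $1$-Lipschitz function $G$ and $\lambda>0$,

$$\mathbb P\big(\pm(G(\xi)-\mathbb EG(\xi))\ge\lambda\big)\le e^{-\lambda^2/2}.\tag{5}$$

By (4) and (5), the variable $Z_m=\max_{0\le j\le4\Lambda^5}\xi_{m,j}^\sharp$ satisfies $\mathbb EZ_m\le C\sqrt{\log\Lambda}$.

Finally, partition $[0,N-1]$ into the cells $I_j=[j,j+1)$, $0\le j\le N-2$, the last one being closed.

**Lemma 2.** *Every finite positive measure $\nu$ on $[0,N-1]$ satisfies $\sum_j\nu(I_j)^2\le16\|S\nu\|^2$.*

*Proof.* With $v=t-j$,

$$s_j(t)+s_{j+1}(t)=\frac{\sin\pi v}{\pi v(1-v)}.$$

This function is at least $1$ on $I_j$. It is negative only on the cells $I_{j+2i}$ with $i\ne0$, where its modulus is at most $k_i=[2\pi|i|(2|i|-1)]^{-1}$. Thus

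$$\nu(I_j)\le(S\nu)_j+(S\nu)_{j+1}+\sum_{i\ne0}k_i\,\nu(I_{j+2i}).$$

Since $\sum_{i\ne0}k_i=2\log2/\pi<1/2$, Young's inequality concludes the proof. ∎

The next lemma removes the true sources, whatever their amplitudes.

**Lemma 3.** *Fix $\zeta>0$. Let $\nu,\nu^*$ be finite positive measures on $[0,N-1]$, with $\nu^*$ carried by points $\ell_1^*,\dots,\ell_{K^*}^*\in[3\zeta N,N-1]$. Put*

$$y=S(\nu-\nu^*),\qquad P(t)=\prod_i\Big(\frac{t-\ell_i^*}N\Big)^2,\qquad\tilde\nu=P\nu.$$

*Then $\tilde\nu([0,N-1])\le C\sqrt N\|y\|$. Moreover, for $0\le t\le L\le\zeta N$ and $i\in\{0,1\}$,*

$$\big|\langle y-S(\nu|_{[0,L)}),s^{(i)}(t)\rangle\big|\le C\Lambda\int_{[L,N-1]}\frac{d\tilde\nu(t')}{1+t'-L}+\frac{C\Lambda^2\|y\|}{\sqrt N}.\tag{6}$$

*Proof.* Let $p=2K^*$, and consider the generalized binomial coefficient

$$B(v)=\binom pv=\frac{p!\,\sin\pi v}{\pi v(1-v)\cdots(p-v)}.$$

We claim that $\sum_{j=0}^{N-1-p}B(t-j)\ge1$ on $[0,N-1]$. At least one argument $t-j$ lies in $[0,p]$, where $B\ge1$ by log-convexity of the gamma function. The terms with $t-j>p$ begin with a nonnegative one, then alternate and decrease in modulus, because $B(v+1)=B(v)(p-v)/(v+1)$. Their sum is therefore nonnegative. The terms with $t-j<0$ are handled by the symmetry $B(p-v)=B(v)$. This proves the claim.

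Since $\deg P=p$, partial fractions give

$$P(t)B(t-j)=\sum_{i=0}^p\binom piP(j+i)\,s_{j+i}(t).$$

Sum over $j$ and integrate against $\nu-\nu^*$. As $P\nu^*=0$ and $0\le P\le1$ on $[0,N-1]$, we obtain $\tilde\nu([0,N-1])\le2^p\|y\|_1\le C\sqrt N\|y\|$.

Now let $\omega=\nu|_{[L,N-1]}-\nu^*$. Then $S\omega=y-S(\nu|_{[0,L)})$ and $P\omega=\tilde\nu|_{[L,N-1]}$. We have $P\ge\zeta^p$ on $[0,2\zeta N]$ and $\|s(t)\|_1\le C\Lambda$, so

$$\|S\omega\|_1+\|S(P\omega)\|_1\le C\Lambda\sqrt N\|y\|.\tag{7}$$

The formula for $s_n$ shows that

$$(S(P\omega))_n-P(n)(S\omega)_n=(-1)^nQ(n),\qquad Q(v)=\int\frac{\sin\pi t}\pi\,\frac{P(t)-P(v)}{t-v}\,d\omega(t).$$

The polynomial $Q$ has degree less than $p$. By Markov's inequality for polynomials, $|Q|$ exceeds half its maximum over $[0,N-1]$ on a subinterval of length at least $N/C$. Hence, by (7),

$$\max_n|Q(n)|\le\frac CN\sum_n|Q(n)|\le\frac{C\Lambda\|y\|}{\sqrt N}.$$

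For $n\le2\zeta N$, it follows that

$$|(S\omega)_n|\le C\int_{[L,N-1]}\frac{d\tilde\nu(t')}{1+|t'-n|}+\frac{C\Lambda\|y\|}{\sqrt N}.$$

Multiply by $|s_n^{(i)}(t)|$ and sum using (3). For $n>2\zeta N$, use $|s_n^{(i)}(t)|\le C/N$ and (7). This gives (6). ∎

Fix $\alpha\in(0,\beta_-)$ and set $\tau=\sqrt{2\alpha\Lambda}$. The following properties of the noise are proved in Section 3.4.

**Proposition 1.** *There are constants $A,\epsilon>0$ and a set $\mathcal G$ with $\mathbb P(\xi\notin\mathcal G)=O(N^{-4})$ such that every vector $\xi$ within distance $3\sqrt\Lambda$ of $\mathcal G$ has the following properties.*

- **(R1)** *$\|\xi\|\le A\sqrt N$, and $\langle\xi,y\rangle\le\sqrt{(2\beta_++o(1))K_N\Lambda}\,\|y\|$ for every real linear combination $y$ of at most $K_N+K^*+1$ atoms.*
- **(R2)** *For all $m$, all $L\le N$ and all nonempty $J\subset\{0,\dots,L-1\}$,*
$$\sum_{j\in J}(\xi_{m,j}^\sharp)^2\le A\big(|J|\log(3L/|J|)+\Lambda\big).$$
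- **(R3)** *Some $\bar u$ in the convex hull of $u(X)$ satisfies $\|\bar u\|\le N^{-\theta/2-\epsilon}$ and $\langle\xi,\bar u\rangle\ge\tau+1$.*

We call such vectors *regular*. For a relaxed minimizer, write $\hat x_I=\sum_{k\in I}b_ku(r_k)$ and $\rho_m(t)=\langle R_m,s(t)\rangle$.

**Lemma 4.** *Let $x=x^*+\xi$ with $\xi$ regular, let $K^*\le K\le K_N$, and take any relaxed minimizer. Fix $m$, and put $\ell_k=t_m(r_k)$ and $q_k=b_kw_m(r_k)$. There is an integer $L\in[\Lambda^5,4\Lambda^5]$ such that*

$$I=\{k:\ell_k<L\},\qquad z=\sum_{k\in I}q_ks(\ell_k)$$

*satisfy the following, for some constant $C_0$.*

1. *$|I|\le C_0$, and $\tau/2\le q_k\le C\sqrt\Lambda$ for $k\in I$.*
2. *$|\rho_m^{(i)}(t)-\langle\xi_m-z,s^{(i)}(t)\rangle|\le1$ for $t\in[0,L]$ and $i\in\{0,1\}$.*
3. *$\|R\|\le A\sqrt N$ and $\|\hat x_I-\iota_mz\|\le C\Lambda^6/N$. If $I\ne\emptyset$, then $\|z\|\ge\tau-1$.*

*Proof.* **Step 1: every spike is large.** Let $y=\hat x-x^*$, so that $R=\xi-y$. Since $K\ge K^*$, we have $\|R\|\le\|\xi\|\le A\sqrt N$. Thus $\|y\|^2\le2\langle\xi,y\rangle$, and (R1) gives $\|y\|\le N^{\theta/2+o(1)}$.

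Let $I'$ be a nonempty set of spikes, let $r\in X$, and put $\lambda=\langle R+\hat x_{I'},u(r)\rangle$. If $\lambda>0$, replace $\hat x_{I'}$ by $\lambda u(r)$. Minimality and $\langle R,\hat x_{I'}\rangle=0$ give $\|R\|^2\le\|R\|^2+\|\hat x_{I'}\|^2-\lambda^2$. So in all cases

$$\langle R+\hat x_{I'},u(r)\rangle\le\|\hat x_{I'}\|.$$

Averaging over $r$ with (R3) yields $\tau+1-\|y\|\|\bar u\|\le(1+\|\bar u\|)\|\hat x_{I'}\|$. Therefore

$$\|\hat x_{I'}\|\ge\tau,\qquad b_k\ge\tau,\qquad\sup_{r\in X}\langle R,u(r)\rangle\le2b_k\quad\text{for all }k.\tag{8}$$

**Step 2: the other microphones have little influence.** Suppose that $\ell_k\le2N/\Lambda$. Then $w_m(r_k)\ge1/2$, so $q_k\ge\tau/2$. Also $w_j(r_k)\le C\ell_k/N$ for $j\ne m$. We claim that

$$\rho_m(\ell_k)\ge-q_k/32.\tag{9}$$

Fix $j\ne m$. Let $\mathcal S$ be the part of the sphere with center $p_j$ through $r_k$ that lies in $\overline B(p_m,d_{\max}-D)\subset X$. Its radius and its area are bounded above and below by positive constants. By (8), at almost every $r\in\mathcal S$,

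$$\sum_i\frac{\rho_i(t_i(r))}{d_i(r)}\le2b_k\sum_i\frac1{d_i(r)}.$$

For $i\ne j$, the image under $d_i$ of the area measure on $\mathcal S$ has density at most $2\pi d_j(r_k)v/|p_i-p_j|$ at $v$. Hence $\int_{\mathcal S}d_i^{-1}\le C$ and

$$\int_{\mathcal S}\frac{|\rho_i(t_i(r))|}{d_i(r)}\le Ch\int_0^{N-1}|\rho_i(t)|\,dt\le Ch\sqrt N\|R\|\le C.$$

The term $i=j$ is constant on $\mathcal S$, so integration gives $\rho_j(t_j(r_k))\le Cb_k$. Inserting this in $\sum_iw_i(r_k)\rho_i(t_i(r_k))=0$, we get $\rho_m(\ell_k)\ge-Cb_k/\Lambda$, which proves (9).

**Step 3: descent through the scales.** Let $\nu$ be the measure with masses $q_k$ at the points $\ell_k$, and let $\nu^*$ be the corresponding measure for the true sources. Then $y_m=S(\nu-\nu^*)$, and Lemma 3 applies with a constant $\zeta$ depending only on the geometry.

Call a power of two $L_0$ *sparse* if $\tilde\nu([0,L'))\le L'\Lambda^{-3}$ for every power of two $L'\ge L_0$. The total mass of $\tilde\nu$ is at most $N^{(1+\theta)/2+o(1)}$, so every power of two above $N/\Lambda$ is sparse.

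Suppose that $\Lambda^5\le L_0\le N/\Lambda$ and that $2L_0$ is sparse. We show that $L_0$ is sparse. Average the integral in (6) over the integers $L\in[L_0,2L_0)$. The range $t'<4L_0$ contributes at most $C\Lambda\tilde\nu([0,4L_0))/L_0\le C\Lambda^{-2}$. Each of the $O(\Lambda)$ later dyadic ranges contributes at most $C\Lambda^{-3}$. For some such $L$, the right side of (6) is therefore at most $C/\Lambda+N^{(\theta-1)/2+o(1)}\le1$. Assertion 2 holds for this $L$, with the corresponding $I$ and $z$.

Assume that $I\ne\emptyset$. Let $J$ be the set of cells in $[0,L)$ that carry mass, and let $E=\sum_{j\in J}\nu(I_j)^2$. Multiply (9) by $q_k$, sum over $I$, and use assertion 2:

$$\|z\|^2\le\langle\xi_m,z\rangle+\sum_{k\in I}q_k+\frac1{32}\sum_{k\in I}q_k^2.$$

Here $\|z\|^2\ge E/16$ by Lemma 2, while $\sum_Iq_k^2\le E$ and $\sum_Iq_k\le2E/\tau$. Thus

$$\frac E{64}\le\langle\xi_m,z\rangle\le\sqrt E\,\Big(\sum_{j\in J}(\xi_{m,j}^\sharp)^2\Big)^{1/2}.$$

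By (R2), $E\le C_1(|J|\log(3L/|J|)+\Lambda)$. On the other hand, $E\ge|J|\tau^2/4=\alpha|J|\Lambda/2$.

Set $\epsilon'=\alpha/(4C_1)$. If $\log(3L/|J|)\le\epsilon'\Lambda$, these two bounds give $E\le2C_1\Lambda$. Otherwise $|J|\le3LN^{-\epsilon'}$. In both cases, and trivially when $I=\emptyset$,

$$E\le C\Lambda\,(1+L_0N^{-\epsilon'}).\tag{10}$$

It follows that $\tilde\nu([0,L_0))\le\sum_Iq_k\le E\le L_0\Lambda^{-3}$, so $L_0$ is sparse.

By induction, the argument applies to the smallest power of two $L_0\ge\Lambda^5$. There (10) gives $E\le C\Lambda$, which proves assertion 1. Assertion 3 follows from (8) and the bound $w_j(r_k)\le C\Lambda^5/N$ for $k\in I$ and $j\ne m$. ∎

We can now prove the outer inequalities in (2). The middle one is immediate.

**Proof of the upper bound.** Let $\xi$ be regular, and suppose that $(\mathscr P^K)$ has no solution for some $K\in[K^*,K_N]$. By Lemma 1, a relaxed minimizer has a spike at some $p_m$. The set $I$ of Lemma 4 is then nonempty, and

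$$0=\langle R,\hat x_I\rangle=\langle R_m,z\rangle+o(1)=\langle\xi_m-z,z\rangle+O(\sqrt\Lambda).$$

Since $\|z\|\ge\tau-1$, we obtain $\langle\xi_m,z\rangle/\|z\|\ge\tau-C$.

Let $W_m$ be the supremum of $\langle\xi_m,z\rangle/\|z\|$ over all nonzero positive combinations $z$ of at most $C_0$ vectors $s(t)$ with $t\in[0,4\Lambda^5]$. This variable is $1$-Lipschitz in $\xi$ and does not depend on $K$ or $a^*$. Lemma 2 gives $W_m\le4\sqrt{C_0}\,Z_m$, so $\mathbb EW_m\le C\sqrt{\log\Lambda}$. By (5),

$$\mathbb P\Big(\bigcup_KF_K\Big)\le O(N^{-4})+\sum_m\mathbb P(W_m\ge\tau-C)\le N^{-\alpha+o(1)}.$$

As $\alpha<\beta_-$ is arbitrary, the upper bound follows. ∎

**Proof of the lower bound.** Fix $\alpha_+\in(\beta_+,4)$ and set

$$\tau_+=\sqrt{2\alpha_+\Lambda},\qquad\eta=\Lambda^{-1/8},\qquad v=\tau_+\,\iota_1(e_0-\eta e_1).$$

Let $\mathcal A$ be the set of $\xi\in\mathcal G$ with $Z_1\le\Lambda^{1/8}$ and $\langle\xi,v\rangle\le0$. Its probability is at least $1/3$. Translating the Gaussian density gives

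$$\mathbb P(\xi\in\mathcal A+v)=\mathbb E\big[\mathbf 1_{\mathcal A}(\xi)\,e^{-\langle\xi,v\rangle-\|v\|^2/2}\big]\ge N^{-\alpha_+-o(1)}.\tag{11}$$

Take $x=x^*+\xi+v$ with $\xi\in\mathcal A$. The noise $\xi+v$ is regular, because $\|v\|\le3\sqrt\Lambda$. We show that a fixed proportion of the problems have no solution for these data.

Suppose that $(\mathscr P^K)$ has a solution, with $K^*\le K\le K_N$. Apply Lemma 4 to this solution with $m=1$, and put $\Delta=z-\tau_+e_0$. For $t\in[0,L]$ and $i\in\{0,1\}$,

$$\rho_1^{(i)}(t)=-\langle\Delta+\eta\tau_+e_1,s^{(i)}(t)\rangle+O(\Lambda^{1/8}).\tag{12}$$

*We claim that $I=\emptyset$.* Otherwise, we may replace $\hat x_I$ by the collapsed spike $\tau_+u(p_1)=\tau_+\iota_1e_0$. Minimality and assertion 3 give $2\langle R_1,\Delta\rangle+\|\Delta\|^2\ge-o(1)$. The vector $\Delta$ is a combination of vectors $s(t)$, $t\in[0,L]$, whose coefficients have total modulus $O(\sqrt\Lambda)$. So (12) yields

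$$\|\Delta\|^2+2\eta\tau_+\langle z,e_1\rangle\le C\Lambda^{5/8}.\tag{13}$$

In particular $\|\Delta\|^2\le C\Lambda^{7/8}$, and thus $\|z/\tau_+-e_0\|\to0$.

This forces $\max_{k\in I}\ell_k\to0$, uniformly over the data and solutions considered. Indeed, along any sequence of them, extract a subsequence on which $|I|$ is constant, $q_k/\tau_+\to\bar q_k\in(0,\infty)$ and $\ell_k\to\bar\ell_k\in[0,\infty]$. For each fixed $n$, the sum $\sum_{\bar\ell_k<\infty}\bar q_ks_n(\bar\ell_k)$ equals $1$ if $n=0$ and $0$ otherwise. The rational function

$$n\longmapsto\sum_{\bar\ell_k<\infty}\frac{\bar q_k\sin\pi\bar\ell_k}{\bar\ell_k-n}$$

therefore vanishes identically. Since the $\bar q_k$ are positive, every finite $\bar\ell_k$ is an integer, and hence zero. The corresponding part of $z/\tau_+$ tends to $e_0$ in norm. The remaining part tends to zero in norm, so by Lemma 2 it contains no term.

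Now $s_1\ge0$ near $0^+$, so $\langle z,e_1\rangle\ge0$, and (13) improves to $\|\Delta\|\le C\Lambda^{5/16}$. Since $s_1'(0)=1$ and $\eta\tau_+$ has order $\Lambda^{3/8}$, formula (12) gives, for $k\in I$,

$$\rho_1'(\ell_k)=-(1+o(1))\,\eta\tau_+.\tag{14}$$

However, $r_k\ne p_1$, because we started from a solution of $(\mathscr P^K)$. We can move this spike in both directions along the ray $r(t)=p_1+t(r_k-p_1)/\ell_k$. Let $U(t)=u(r(t))/w_1(r(t))$. Its first block is $s(t)$, and its $j$-th block is $t\,s(t_j(r(t)))/t_j(r(t))$. For $j\ne1$, this block has derivative of norm $O(1/N)$ at $\ell_k$. Minimality gives $\langle R,U'(\ell_k)\rangle=0$, so $\rho_1'(\ell_k)=O(N^{-1/2})$. This contradicts (14) and proves the claim.

Thus $z=0$, and (12) gives $\langle R,u(p_1)\rangle=\rho_1(0)=(1+o(1))\tau_+$. Adding a collapsed spike at $p_1$, we conclude that

$$(\mathscr P^K)\text{ has a solution}\quad\Longrightarrow\quad\delta_K^2-\delta_{K+1}^2\ge(2\alpha_+-o(1))\Lambda.$$

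All the increments $\delta_K^2-\delta_{K+1}^2$ are nonnegative. To bound their sum, take a relaxed minimizer with $K_N+1$ available spikes and put $y=\hat x-x^*$. By (R1),

$$\delta_{K^*}^2-\delta_{K_N+1}^2\le\|\xi+v\|^2-\|\xi+v-y\|^2=2\langle\xi+v,y\rangle-\|y\|^2\le(2\beta_++o(1))K_N\Lambda.$$

At least $(1-\beta_+/\alpha_+-o(1))K_N$ of the problems therefore have no solution. Together with (11), this gives $K_N^{-1}\sum_K\mathbb P(F_K)\ge N^{-\alpha_+-o(1)}$. Since $\alpha_+$ can be taken arbitrarily close to $\beta_+$, the proof is complete. ∎

### 3.4 Proof of Proposition 1

We prove that each property holds with probability $1-O(N^{-4})$, with $\tau+2$ in place of $\tau+1$ in (R3). A translation of norm at most $3\sqrt\Lambda$ is then absorbed by enlarging $A$ and the $o(1)$ term, using (4) and $K_N\to\infty$.

**Proof of (R1).** The bound on $\|\xi\|$ follows from (5). Let $k=K_N+K^*+1$.

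We begin with a crude estimate. With probability $1-O(N^{-4})$,

$$\Big|\sum_{n\in T}(-1)^n\xi_{m,n}\Big|\le4\sqrt{|T|\Lambda}$$

for every $m$ and every interval $T$ of indices. Let $z\in\mathbb R^N$ be such that, outside $O(k)$ indices, $(-1)^nz_n$ is a rational function of $n$ of degree $O(k)$. Each level set $\{n:\pm(-1)^nz_n>\lambda\}$ is then a union of $O(k)$ intervals. Integrating over the levels gives

$$|\langle\xi_m,z\rangle|\le C\sqrt{k\Lambda}\int_0^\infty\#\{n:|z_n|>\lambda\}^{1/2}\,d\lambda\le C\sqrt k\,\Lambda\,\|z\|.\tag{15}$$

For the last step, the integral equals $\sum_i|z|_{(i)}(\sqrt i-\sqrt{i-1})$, where $|z|_{(i)}$ is the decreasing rearrangement, and we apply the Cauchy–Schwarz inequality.

Let $y$ be a real combination of $k$ atoms. Fix $m$, and let $\ell_1,\dots,\ell_k$ be the values of $t_m$ at their positions. Round each one down to a point $\ell_i'\in\Lambda^{-2}\mathbb Z$, and set

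$$B_m=\Big\{n:\min_i|n-\ell_i'|\le2\ \text{ or }\ \sum_i\frac1{1+|n-\ell_i'|}>\Lambda\Big\}.$$

Summing over $n$ shows that $|B_m|\le Ck$. Outside $B_m$, we have $y_{m,n}=(-1)^nQ(n)/\prod_i(n-\ell_i)$ for a polynomial $Q$ of degree less than $k$. Define

$$y'_{m,n}=y_{m,n}\quad(n\in B_m),\qquad y'_{m,n}=\frac{(-1)^nQ(n)}{\prod_i(n-\ell_i')}\quad(n\notin B_m).$$

Outside $B_m$, $\prod_i\frac{n-\ell_i}{n-\ell_i'}=1+O(1/\Lambda)$. Hence $\|y-y'\|\le C\|y\|/\Lambda$, and (15) gives

$$|\langle\xi,y-y'\rangle|\le C\sqrt k\,\|y\|.$$

The vector $y'$ lies in a linear space of dimension $O(k)$, determined by the $M$ multisets of rounded times. We count these spaces in two ways. At one microphone, a rounded time takes at most $CN\Lambda^2$ values. The $M$-tuple of rounded times of one position takes at most $C(N\Lambda^2)^3$ values, as one sees by covering $X$ with cubes of diameter less than $h\Lambda^{-2}$. There are at most $(6n/k)^k$ multisets of size $k$ in a set of size $n\ge k$. So the number $\mathcal N$ of spaces satisfies

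$$\log\mathcal N\le k\min\Big\{M\log\frac{CN\Lambda^2}k,\ \log\frac{CN^3\Lambda^6}k\Big\}=(\beta_++o(1))k\Lambda.$$

By (5), with probability at least $1-N^{-4}$, the projection of $\xi$ on each space has norm at most $C\sqrt k+\sqrt{2\log\mathcal N+8\Lambda}$. This proves (R1).

**Proof of (R2).** By (4), the function $(\sum_{j\in J}(\xi_{m,j}^\sharp)^2)^{1/2}$ is $C$-Lipschitz and has mean at most $C\sqrt{|J|}$. Apply (5) with $\lambda^2=2|J|\log(3L/|J|)+12\Lambda$. For given $L$ and $|J|$, there are at most $(3L/|J|)^{|J|}$ sets $J$. A union bound concludes the proof.

**Proof of (R3).** Choose $\alpha<\alpha_1<\alpha_2<\beta_-$. By the definition of $M_*$ and by continuity, there is an interior point $r_0$ of $\mathscr C$ such that the numbers $\bar w_m=w_m(r_0)$ satisfy

$$\alpha_2\bar w_m^2<1-\theta\quad\text{for all }m.$$

If no three microphones are collinear, we also choose $r_0$ off all lines through two of them and all planes through three of them. Any three or fewer of the gradients $\nabla d_m(r_0)$ are then linearly independent.

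For a nonempty set $J$ of microphones, put $d(J)=\min(|J|,3)$ in this case, and $d(J)=1$ otherwise. Then

$$\alpha_2\sum_{m\in J}\bar w_m^2-d(J)<-\theta.\tag{16}$$

Indeed, without collinear triples this follows from the choice of $r_0$ when $|J|\le2$, and from $\alpha_2<3-\theta$ when $|J|\ge3$. In the remaining case it follows from $\alpha_2<1-\theta$.

Let $\mathfrak m$ be the uniform probability measure on a small fixed ball $\mathcal U$ centered at $r_0$. On $\mathcal U$, the times $t_m$ stay at distance of order $N$ from $0$ and $N-1$, so $\|s(t_m(r))\|\to1$ uniformly. Define

$$\lambda_m=\bar w_m\sqrt{2\alpha_2\Lambda},\qquad H=\big\{r\in\mathcal U:\ \langle\xi_m,s(t_m(r))\rangle\ge\lambda_m\|s(t_m(r))\|\text{ for all }m\big\}.$$

If $\mathcal U$ is small enough, then $\langle\xi,u(r)\rangle\ge\sqrt{2\alpha_1\Lambda}$ on $H$. Let $g_m$ be the probability that a standard normal variable exceeds $\lambda_m$. By independence of the blocks,

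$$\mathbb E\,\mathfrak m(H)=g:=\prod_mg_m=N^{-\alpha_2+o(1)}.$$

For $r,r'\in\mathcal U$, let $J(r,r')=\{m:|t_m(r)-t_m(r')|\le\Lambda^2\}$. If $m\notin J(r,r')$, the two normalized Gaussian variables at microphone $m$ have correlation $O(1/\Lambda)$, by (3). A tail bound for their sum shows that both exceed $\lambda_m$ with probability at most $Ce^{-\lambda_m^2}\le C\Lambda g_m^2$. Hence

$$\mathbb P(r,r'\in H)\le N^{o(1)}g^2\prod_{m\in J(r,r')}g_m^{-1}.$$

Let $V=\int_Hu\,d\mathfrak m$, so that

$$\mathbb E\|V\|^2\le\iint|\langle u(r),u(r')\rangle|\,\mathbb P(r,r'\in H)\,d\mathfrak m\,d\mathfrak m.$$

By the choice of $r_0$, the pairs with $J(r,r')=J\ne\emptyset$ have measure at most $C(\Lambda^2/N)^{d(J)}$. For the pairs with $J(r,r')=\emptyset$, we use $\iint|\langle u(r),u(r')\rangle|\,d\mathfrak m\,d\mathfrak m\le C\Lambda^2/N$, which follows from (3). By (16), for some $\epsilon>0$,

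$$\mathbb E\|V\|^2\le N^{o(1)}g^2\Big(N^{-1}+\sum_{J\ne\emptyset}N^{\alpha_2\sum_{m\in J}\bar w_m^2-d(J)}\Big)\le g^2N^{-\theta-4\epsilon}.$$

Put $\varrho=N^{-\theta/2-\epsilon}$. The variable $\mathfrak m(H)-\|V\|/\varrho$ is at most $1$ and has mean at least $g/2$. It is therefore positive with probability at least $g/2$. On that event, $V/\mathfrak m(H)$ belongs to the convex hull of $u(X)$, has norm at most $\varrho$, and has inner product at least $\sqrt{2\alpha_1\Lambda}$ with $\xi$. Thus

$$G(\xi)=\max\{\langle\xi,\bar u\rangle:\ \bar u\in\operatorname{conv}u(X),\ \|\bar u\|\le\varrho\}$$

is at least $\sqrt{2\alpha_1\Lambda}$ with probability at least $g/2$.

The function $G$ is $\varrho$-Lipschitz, so (5) gives

$$\mathbb P(|G-\mathbb EG|\ge1)\le2\exp(-N^{2\epsilon}/2)<g/2.$$

It follows that $\mathbb EG\ge\sqrt{2\alpha_1\Lambda}-1$. A second use of the same bound gives $G\ge\sqrt{2\alpha_1\Lambda}-2\ge\tau+2$ with probability $1-O(N^{-4})$. ∎

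## 4 Conclusion and open issues

At high sampling frequencies, the unregularized image source problem has a solution with high probability. This holds at every noise level, without an exclusion zone around the microphones, and even when the number of spikes is greatly overestimated. Failure nevertheless occurs with polynomially small probability, and we have determined its exponent for spherical arrays.

Three questions remain open. For non-spherical arrays, the exponents in (2) may differ, notably when $\theta$ is close to $1$. For $K$ proportional to $N$, Corollary 1 rules out polynomial decay of the probability of the union, but does not decide whether it tends to zero. Finally, Theorem 2 is asymptotic and keeps the true sources fixed. Explicit constants, and a number of sources that grows with the recording, would be needed to apply it at a given sampling frequency.
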